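# Holes Hidden in Covers: Hardness of Estimating Normalized Betti Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Betti numbers are basic features in topological data analysis. In high dimensions one estimates them to additive error after dividing by the number of simplices. Whether this is classically hard for clique complexes, when simplices can be sampled efficiently, is a central open question about the quantum algorithm of Lloyd, Garnerone and Zanardi. We give conditional hardness results for the exact Betti number in this setting. First, we show that the nullity of an exponentially large cover of a small matrix can be realized as a normalized Betti number of an unweighted clique complex. The construction works over every field and preserves spectral gaps. Second, we build covers whose nullity reveals a hidden relation in an abelian group action. As a result, a quasi-polynomial estimator with $\mathbb F_2$ coefficients would break the decisional Diffie–Hellman problem in subgroups of $\mathbb Z_P^*$ of Mersenne prime order. With real coefficients and a spectral gap, a classical estimator matching the quantum running time would solve the abelian stabilizer problem for $\mathbb Z_2^d$, in a decision version given by circuits.

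## 1 Introduction

Topological data analysis represents a data set by the clique complex of a similarity graph and uses the Betti numbers $\beta_k$ as features. A graph on $n$ vertices can have exponentially many $k$-simplices, so the natural scalable goal is to estimate $\beta_k/f_k$ to additive error $\varepsilon$, where $f_k$ counts the $k$-simplices. Given a sampler for these simplices, the quantum algorithm of Lloyd et al. (2016) does this for real coefficients in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$. Here $\gamma$ is the relative spectral gap of the Laplacian. It is one of the main candidates for an exponential speedup in machine learning.

The existing evidence of classical hardness concerns other problems. It counts small eigenvalues in place of zero eigenvalues, allows general chain complexes, or gives no useful bound on $\beta_k/f_k$. This leaves the following question: *is it hard to estimate the normalized Betti number of a clique complex whose simplices are easy to sample?* The question goes back to Gyurik et al. (2022). Apers et al. (2023) state the existence of a classical $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ algorithm as their main open problem.

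We approach it through covering spaces. A small matrix whose entries are labeled by permutations of $\{0,1\}^N$ describes a cover with $2^N$ sheets. Different covers of the same matrix look alike locally, yet their kernels can have very different dimensions. We first transfer these kernels to clique complexes, losing only a polynomial factor in density.

We then let an abelian group action supply the permutations. The main difficulty is exactness, since an approximate computation produces small eigenvalues and no homology. In characteristic $p$ we overcome this with the field trace, which reads the digits of an eigenvalue exactly and has few terms.

**Our contributions.** (1) We reduce normalized nullity of succinct covers to normalized Betti numbers of unweighted clique complexes (Theorem 4.2). (2) For every fixed prime $p$, we show that estimation over $\mathbb F_p$ is as hard as decisional Diffie–Hellman for group orders dividing $p^t-1$, up to a factor quasi-polynomial in $t$ (Theorem 5.2 and Corollary 5.3). (3) We show that the question of Apers et al. has a negative answer unless the stabilizer problem of Definition 3.2 for $\mathbb Z_2^d$ has a classical polynomial-time algorithm (Theorem 5.4).

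Some assumption is unavoidable at present, because the estimation problem lies in PSPACE. The assumption in (3) is less established than the one in (2), and we do not prove DQC1-hardness.

## 2 Previous Work

**Hardness of homology.** Betti numbers of clique complexes are #P-hard to compute and NP-hard to approximate multiplicatively (Schmidhuber & Lloyd, 2023). Deciding whether they are nonzero is QMA$_1$-hard (Crichigno & Kohler, 2024), also under a gap promise on weighted graphs (King & Kohler, 2024). Strelchuk et al. (2026) prove average-case hardness from planted clique, and Nghiem et al. (2026) study torsion. These results do not address inverse-polynomial additive error in $\beta_k/f_k$ when a sampler is available.

**Normalized quantities.** Gyurik et al. (2022) and Cade & Crichigno (2024) prove DQC1-hardness for the fraction of small eigenvalues of sparse matrices and of general chain complexes. Lowe et al. (2026) and Xin (2026) prove hardness results for normalized persistence, the fraction of the holes of one complex that survive in another. Classical estimators are known for bounded degree (Elek, 2010) and for large $\gamma$ and $\varepsilon$ (Apers et al., 2023; Berry et al., 2024). We know of no earlier hardness result for the problem of Definition 3.1 over any field.

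**Techniques.** A common cover is a classical obstruction to local algorithms (Angluin, 1980). Eitan et al. (2025) use it to obtain complexes with different homology that message passing cannot separate. Our hard matrices have this form, although we need hardness against algorithms that read the whole input. We also use reversible simulation (Bennett, 1973), computation on uninitialized registers (Ben-Or & Cleve, 1992), the eigenvalue approach to stabilizers (Kitaev, 1995), and splitting by traces (Berlekamp, 1970). Moving a group problem into a finite field of small degree recalls the attack of Menezes et al. (1993).

## 3 Preliminaries

**Notation.** We write $[D]=\{1,\dots,D\}$ and identify permutations with permutation matrices. For an integer matrix $A$, $\mathrm{nul}_{\mathbb F}(A)$ is the dimension of its kernel over $\mathbb F$. Its smallest nonzero singular value is $\sigma(A)$, with $\sigma(0)=\infty$. A *circuit permutation* of $\Omega=\{0,1\}^N$ is given by Boolean circuits for the permutation and its inverse.

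**Clique complexes.** The $k$-simplices of the clique complex of a graph $\Gamma$ are its $(k+1)$-cliques. With boundary maps $\partial_k$, we have $\beta_k(\Gamma;\mathbb F)=\dim\ker\partial_k-\operatorname{rank}\partial_{k+1}$. The real Laplacian is $\Delta_k=\partial_k^\top\partial_k+\partial_{k+1}\partial_{k+1}^\top$.

**Definition 3.1 (Normalized Betti estimation).** An instance of $\mathrm{NBE}_{\mathbb F}$ consists of a graph $\Gamma$, an integer $k$, a number $1/\varepsilon$ in unary, and a sampler. The sampler is a randomized circuit that fails with probability at most $1/2$ and otherwise outputs a uniform $k$-simplex. The task is to output $\beta_k(\Gamma;\mathbb F)/f_k\pm\varepsilon$ with probability at least $2/3$.

In *gapped* $\mathrm{NBE}_{\mathbb R}$ the input also contains $1/\gamma$ in unary and a number $\hat\lambda$ with $\|\Delta_k\|\le\hat\lambda\le2\|\Delta_k\|$. Every nonzero eigenvalue of $\Delta_k$ is promised to be at least $\gamma\hat\lambda$.

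**Definition 3.2 (Independence problem).** An instance of $\mathrm{IND}_m$, for a prime $m$, is a Boolean circuit computing an action $(a,x)\mapsto a\cdot x$ of $\mathbb Z_m^d$ on $X=\{0,1\}^{N_0}$. The task is to distinguish two cases.

- *Dependent:* some $a\ne0$ fixes every point.
- *Independent:* all but at most a $1/(2d)$ fraction of the points have trivial stabilizer.

This is a decision version of Kitaev's abelian stabilizer problem. For $m=2$ it is the group-action form of the problem of Simon (1997).

**Diffie–Hellman.** Let $P$ be prime and let $g\in\mathbb Z_P^*$ have prime order $m$. The decisional Diffie–Hellman problem (DDH) asks, given $P,m,g,g^a,g^b,g^c$, whether $c\equiv ab\pmod m$ (Boneh, 1998). The best known classical attacks take time about $\sqrt m$ or $\exp(\tilde O((\log P)^{1/3}))$.

## 4 From Covers to Clique Complexes

### 4.1 A realization theorem

**Definition 4.1 (Lift).** Take a bipartite multigraph on *row nodes* and *column nodes*. Give each edge $\tau$ a sign $s_\tau$ and a circuit permutation $\pi_\tau$ of $\Omega$. Its *lift* is the matrix $A$ whose column $(c,x)$, for a column node $c$ and $x\in\Omega$, is
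$$\sum_{\tau=(u,c)}s_\tau\,e_{(u,\pi_\tau x)}.$$
The lift is *balanced* if each column node has the same positive number of edges of each sign. Its *size* is the length of the description of the multigraph and the circuits.

Thus $A$ is the signed biadjacency matrix of a $2^N$-sheeted cover of the multigraph.

**Theorem 4.2 (Realization).** From a balanced lift $A$ of size $L$ one can compute, in time $\mathrm{poly}(L)$, a graph $\Gamma$, integers $r,w,D\le\mathrm{poly}(L)$ with $2\le r\le D$, and a sampler for $r$-simplices, such that:

1. The clique complex has dimension $r$, and $f_r=w\,2^ND^r$.
2. $\beta_r(\Gamma;\mathbb F)=(D-1)^r\,\mathrm{nul}_{\mathbb F}(A)$ for every field $\mathbb F$.
3. $(r-1)D\le\|\Delta_r\|\le rD$, and every nonzero eigenvalue of $\Delta_r$ is at least $\min\{\sigma(A),1\}^2/\mathrm{poly}(L)$.

*Proof sketch.* The graph is multipartite, and a top simplex records a partial evaluation of one of the circuits. A top cycle must sum to zero whenever a single vertex is varied. Only a few of these constraints are wanted at each simplex. We therefore take $D$ copies of each symbol, so that an unwanted constraint removes just a $1/D$ fraction of the dimension. One extra part of the graph selects the wanted constraints. See Appendix A. ∎

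### 4.2 Programs

**Definition 4.3 (Program).** Put $\delta=1$ for $\mathbb F=\mathbb F_p$ and $\delta=2$ for $\mathbb F=\mathbb R$. A *step* is an operator on $\mathbb F^s\otimes\mathbb F^\Omega$ given in the form
$$I+\delta^{-1}\sum_jE_j\otimes(\pi_j-\pi_j'),$$
where the $E_j$ are $s\times s$ matrix units and $\pi_j,\pi_j'$ are circuit permutations. A *program* is a list of steps $W_1,\dots,W_\ell$, with $s$ written in unary. Its *product* is $W=W_\ell\cdots W_1$, and its *fixed fraction* is
$$\theta=\frac{\dim\ker(W-I)}{s\,2^N}.$$

Arranging the steps in a ring gives a lift whose kernel consists of the vectors that return unchanged after one turn.

**Corollary 4.4.** A program of size $L$ can be converted in polynomial time into a graph and a sampler with $\beta_r/f_r=c\,\theta$, for a known number $c\ge1/\mathrm{poly}(L)$. If $\mathbb F=\mathbb R$, the steps are orthogonal and $W^2=I$, then the gap promise holds with $1/\gamma\le\mathrm{poly}(L)$.

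## 5 Hardness of Estimation

### 5.1 Detecting a hidden relation

**Proposition 5.1.** From an instance of $\mathrm{IND}_m$ of size $L$ one can build a program with $\theta=1$ in the dependent case and $\theta\le127/128$ in the independent case, in each of the following settings.

- **(a)** Over $\mathbb F_p$, for a fixed prime $p$ and a given $t$ with $m\mid p^t-1$. The construction takes randomized time $t^{O(\log t)}\mathrm{poly}(L)$ and succeeds with probability at least $0.99$.
- **(b)** Over $\mathbb R$, for $m=2$. The construction takes time $\mathrm{poly}(L)$, the steps are orthogonal, and $W^2=I$.

*Proof sketch.* Let the $d$ generators act on $d$ copies of $X$. The exponents of their joint eigenvalues form a matrix $\kappa\in\mathbb Z_m^{d\times d}$. This matrix is always singular in the dependent case and often invertible otherwise. On each joint eigenspace, our program adds $\det\kappa$ times one auxiliary register to another.

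In case (a), the operator $\sum_{j<t}(bU)^{p^j}$ reads one digit of the eigenvalue of a generator $U$. With these digits we multiply an auxiliary register in $\mathbb F_{p^t}$ by the eigenvalue. A discrete logarithm in $\mathbb F_{p^t}$ turns this multiplication into addition of an entry of $\kappa$. See Appendix B. ∎

The program depends on the instance only through an action of $\mathbb Z_m^{d\times d}$. Every orbit is a quotient of the regular action, so in both cases the lift is a direct sum of matrices with one common cover.

### 5.2 Finite coefficient fields

**Theorem 5.2.** Fix a prime $p$. There is a randomized reduction from $\mathrm{IND}_m$, for $m\mid p^t-1$, to $\mathrm{NBE}_{\mathbb F_p}$. On instances of size $L$ it runs in time $t^{O(\log t)}\mathrm{poly}(L)$.

**Corollary 5.3.** Suppose $\mathrm{NBE}_{\mathbb F_p}$ has a classical quasi-polynomial algorithm. Then DDH in every subgroup of $\mathbb Z_P^*$ of prime order $m\mid p^t-1$ can be decided in classical randomized time quasi-polynomial in $t+\log P$.

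Take $p=2$, the usual choice in data analysis, and a Mersenne prime $m=2^t-1$. The running time is then quasi-polynomial in $\log P$. We know of no attack on these groups that benefits from the form of $m$.

### 5.3 Real coefficients with a gap

**Theorem 5.4.** $\mathrm{IND}_2$ reduces in deterministic polynomial time to gapped $\mathrm{NBE}_{\mathbb R}$. Hence a classical $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ estimator for clique complexes with a sampler would solve $\mathrm{IND}_2$ in randomized polynomial time.

The instances produced satisfy the sampling, gap and precision conditions under which the quantum algorithm runs in polynomial time.

## 6 Conclusion

We showed that clique complexes with efficient samplers can express the normalized nullity of any balanced lift, and that this nullity detects relations in abelian group actions. This gives conditional hardness for exact normalized Betti numbers over every prime field, and over the reals with a gap.

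**Limitations and future work.** Corollary 5.3 concerns special group orders. Asymptotic hardness for these orders requires $p^t-1$ to have very large prime factors infinitely often, which is expected but unproved. We know of no efficient classical algorithm for $\mathrm{IND}_2$, but also of no reduction to it from a standard cryptographic problem. Whether gapped $\mathrm{NBE}_{\mathbb R}$ is DQC1-hard remains open.

---

Appendix A proves the results of Section 4, and Appendix B proves those of Section 5.

## A From Covers to Clique Complexes

### A.1 Eliminating auxiliary rows

**Lemma A.1.** Let $R=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}$ be an integer matrix in which $R_{11}$ has an integer inverse. Suppose $R_{11}^{-1}$, $R_{12}$ and $R_{21}$ have norm at most $b\ge1$. Put $A=R_{22}-R_{21}R_{11}^{-1}R_{12}$. Then $R$ and $A$ have equal nullity over every field, and
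$$\sigma(R)\ge\frac{\min\{1/b,\sigma(A)\}}{(1+b^2)^2}.$$

*Proof.* We have
$$R=\begin{pmatrix}I&0\\R_{21}R_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}R_{11}&0\\0&A\end{pmatrix}\begin{pmatrix}I&R_{11}^{-1}R_{12}\\0&I\end{pmatrix}.$$
The outer factors have integer inverses of norm at most $1+b^2$. ∎

We use the lemma twice. Both times $R$ has polynomially many blocks, each a signed sum of at most four permutation matrices. Moreover, $R_{11}$ is block bidiagonal, with signed permutation blocks on the diagonal and zero or signed permutation blocks beside it. Every block of $R_{11}^{-1}$ is then zero or a signed permutation, so $b\le\mathrm{poly}(L)$.

First we arrange that each column node has exactly two edges of each sign. If it has one of each, add a canceling pair. If its column is $\sum_{j=1}^h(a_j-b_j)$ with $h\ge3$, add row nodes $z_1,\dots,z_{h-2}$ whose edges carry the identity permutation. Replace the column by
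$$a_1-b_1+a_2-z_1,\qquad z_{j-1}-b_j+a_{j+1}-z_j\quad(2\le j\le h-2),\qquad z_{h-2}-b_{h-1}+a_h-b_h.$$
Let $R_{11}$ consist of the new rows and all but the last column of each such list. The Schur complement is the original lift. By Lemma A.1 we may assume this normal form from now on.

### A.2 Sites and patterns

Assume that all gates have two inputs and that every circuit output is a gate. We introduce *sites* $i$ with alphabets $\Sigma_i$.

- Each row or column node $v$ has a register $\mathrm{Reg}(v)$. It has two twin sites for each of the $N$ coordinates, with alphabet $\{0,1\}$.
- Each column node has two *flag* sites, each with a one-letter alphabet.
- Each edge $\tau=(u,c)$ has its own sets of sites $G_\tau$ and $G'_\tau$, one site for each gate of the circuits for $\pi_\tau$ and $\pi_\tau^{-1}$. A letter in $\{0,1\}^2$ records the two inputs of the gate, and so determines its value.

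Let $r$ be the number of sites. We impose the following constraints, each on a pair of sites.

- Twins are equal.
- A recorded gate input equals the value of the gate or register site that feeds it. Here $G_\tau$ reads $\mathrm{Reg}(c)$ and $G_\tau'$ reads $\mathrm{Reg}(u)$.
- Each output of $G_\tau$ equals both corresponding twins in $\mathrm{Reg}(u)$. Each output of $G'_\tau$ equals both corresponding twins in $\mathrm{Reg}(c)$.

An assignment of letters to a set of sites is *consistent* if it satisfies all constraints within that set.

Match the four edges $\tau$ at a column node $c$ with the four subsets $\Phi_\tau$ of its flags, so that $s_\tau=(-1)^{|\Phi_\tau|}$. For $\tau=(u,c)$ define a path of sets of sites, called *patterns*, changing one site at a time.

1. Start at $\mathrm{Reg}(c)\cup\Phi_\tau$.
2. Add $G_\tau$ in topological order, then $\mathrm{Reg}(u)$, then $G'_\tau$ in topological order.
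3. Delete $G_\tau$ in reverse order, then $\mathrm{Reg}(c)$, then $\Phi_\tau$, then $G'_\tau$ in reverse order.

The path ends at $\mathrm{Reg}(u)$.

**Lemma A.2.**

1. The patterns on a path are distinct, and different paths share at most their final pattern.
2. For $x\in\Omega$, consider the full evaluation with $x$ in $\mathrm{Reg}(c)$ and $\pi_\tau x$ in $\mathrm{Reg}(u)$. Restricting it gives a bijection from $\Omega$ to the consistent assignments on any pattern of the path.
3. Distinct consistent assignments on a pattern differ in at least two sites.

*Proof.* (1) Each of the two phases is strictly monotone. After the first deletion, a pattern contains $\mathrm{Reg}(u)$ but not all of $G_\tau$, which never happens earlier. Every inner pattern contains a gate belonging to $\tau$ and no gate of another edge. The initial patterns are distinct from each other and from the final ones.

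(2) The full evaluation is consistent because the two circuits are mutually inverse. In the adding phase, the pattern contains $\mathrm{Reg}(c)$, and every other letter is forced by sites added earlier. In the deleting phase, it contains $\mathrm{Reg}(u)$, and every other letter is forced by $\mathrm{Reg}(u)$ and sites deleted later.

(3) Distinct assignments differ in a coordinate of this complete register, hence at both twins. ∎

A *move* is a pair $(S,T)$ of one of two kinds.

- A *path move* has $T=\{i\}$ with $i\notin S$, where $S$ and $S\cup\{i\}$ are consecutive patterns of a path, in either order.
- A *square move* has $S=\mathrm{Reg}(c)$, and $T$ consists of the two flags of $c$.

Define a matrix $R$ with one row for each consistent assignment on each pattern. For each move $(S,T)$ and each consistent assignment $y$ on $S\cup T$, it has the column
$$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,e_{y|_{S\cup T'}}.\tag{1}$$

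Let $R_{11}$ consist of the rows of non-final patterns and the columns of path moves. By Lemma A.2 it is block bidiagonal. Modulo the path columns, the initial assignment $x$ of the path of $\tau$ equals the assignment $\pi_\tau x$ on $\mathrm{Reg}(u)$. The square columns thus become the columns of $A$, so the Schur complement is $A$. Lemma A.1 gives
$$\mathrm{nul}_{\mathbb F}(R)=\mathrm{nul}_{\mathbb F}(A),\qquad\sigma(R)\ge\min\{\sigma(A),1\}/\mathrm{poly}(L).\tag{2}$$

For a set $J$ of sites, let $R_J$ consist of the columns whose move has $T\supseteq J$.

**Lemma A.3.** If $J\neq\emptyset$, the columns of $R_J$ have disjoint supports.

*Proof.* Columns of the same move have disjoint supports by Lemma A.2(2). Fix $i\in J$. A path move with $T=\{i\}$ is determined by either of its patterns, so two such moves share no pattern. If $i$ is a flag, exactly one square move has $i\in T$, and its patterns contain no gates. Both patterns of a path move that changes a flag do contain gates. ∎

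### A.3 The graph

Let $w$ be the sum of $1+|\Sigma_i|$ over the path moves $(S,\{i\})$, plus $4$ for each square move. Put $D=r+w$. The graph $\Gamma$ has $r+1$ parts, each an independent set.

- Part $i$ has the vertices $(i,a,\rho)$ with $a\in\Sigma_i\cup\{\bot\}$ and *copy index* $\rho\in[D]$. We call $\bot$ the blank.
- Part $0$ has a *selector* $(S,T,(a_i,\rho_i)_{i\in T})$ for each move and each choice of $a_i\in\Sigma_i$ and $\rho_i\in[D]$.

Vertices at different sites are adjacent unless both carry letters and these violate a constraint. A selector is adjacent to $(i,a,\rho)$ in exactly three cases:

- $i\in S$ and $a\ne\bot$;
- $i\notin S\cup T$ and $a=\bot$;
- $i\in T$, $\rho=\rho_i$ and $a\in\{a_i,\bot\}$.

*Proof of Theorem 4.2.* **Counting.** The graph has polynomial size and no clique of size $r+2$. An $r$-simplex consists of a selector, a subset $T'\subseteq T$, a consistent assignment on $S\cup T'$ that agrees with the selector on $T'$, and copy indices outside $T$.

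By Lemma A.2(2), a path move accounts for $2^ND^r$ simplices with $T'=T$. It accounts for $|\Sigma_i|2^ND^r$ simplices with $T'=\emptyset$, since the selector's letter is then free. A square move accounts for $4\cdot2^ND^r$. This is an efficiently computable bijection from $[w]\times\Omega\times[D]^r$ to the $r$-simplices. It proves (1) of the theorem and provides the sampler.

**The boundary map.** Orient simplices by the order of the parts. A *line in direction $j$* is the set of $r$-simplices containing a given $(r-1)$-face that misses part $j$. All simplices on a line induce the same sign on that face. So, up to signs and zero rows, $\partial_r$ lists the sums of a chain over all lines. Write $\partial_r=\binom BC$, where $B$ holds the lines in direction $0$ and $C$ holds the others.

Fix a selector. For a site $j\notin T$, Lemma A.2(3) shows that only the copy index varies along a line in direction $j$, so the line has $D$ elements. For $j\in T$, a line has two elements, unless the selector's letter is inconsistent with the other letters, in which case it has one.

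Let $Z\subset\mathbb F^D$ be the space of vectors with sum zero. A chain lies in $\ker C$ exactly when three conditions hold:

- it vanishes on the one-element lines;
- it alternates in sign as $T'$ varies;
- it sums to zero in each copy index outside $T$.

Grouping the selectors that differ only in their copy indices, we get
$$\ker C\cong\bigoplus_{\text{columns }(S,T,y)\text{ of }R}(\mathbb F^D)^{\otimes T}\otimes Z^{\otimes T^c}.\tag{3}$$
The map $B$ forgets the selector. It therefore sends an element $\xi$ of the summand $(S,T,y)$ to the column (1) tensored with $\xi$.

**The kernel.** Choose a complement $Z'$ of $Z$ in $\mathbb F^D$, orthogonal if $\mathbb F=\mathbb R$. Put $\Xi_J=Z'^{\otimes J}\otimes Z^{\otimes J^c}$. The summand in (3) is $\bigoplus_{J\subseteq T}\Xi_J$, so
$$B|_{\ker C}\cong\bigoplus_JR_J\otimes\mathrm{id}_{\Xi_J}.\tag{4}$$
By Lemma A.3, only $J=\emptyset$ contributes to the kernel. Since $\dim\Xi_\emptyset=(D-1)^r$, equation (2) proves (2) of the theorem.

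**The spectrum.** Let $\mathbb F=\mathbb R$, so that $\Delta_r=B^\top B+C^\top C$. For a fixed selector, $C^\top C$ is a sum over sites of operators acting as the all-ones matrix on each line. By the description of the lines, these operators commute. Hence $C^\top C$ has integer eigenvalues, the largest being $(r-1)D+2$. In particular $\sigma(C)\ge1$.

A line in direction $0$ has at most $w$ elements, because the other vertices determine the selector's copy indices. Thus $\|B\|^2\le w$, and $(r-1)D\le\|\Delta_r\|\le rD$.

The summands in (3) are orthogonal, and the identification scales norms by $2^{|T|/2}\le2$. By (4) and Lemma A.3,
$$\sigma(B|_{\ker C})\ge b_0:=\tfrac12\min\{\sigma(R),1\}.$$
Let $\phi\perp\ker\partial_r$, and write $\phi=\phi_1+\phi_2$ with $\phi_1\in\ker C$ and $\phi_2\perp\ker C$. Then $\phi_1\perp\ker\partial_r$ as well, so
$$\|\phi_2\|\le\|C\phi\|,\qquad b_0\|\phi_1\|\le\|B\phi\|+\sqrt w\,\|\phi_2\|.$$
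Therefore $\|\phi\|\le\bigl(1+(1+\sqrt w)/b_0\bigr)\|\partial_r\phi\|$. Together with equation (2), this proves (3) of the theorem. ∎

*Proof of Corollary 4.4.* On $\bigoplus_{j\in\mathbb Z_\ell}\mathbb F^s\otimes\mathbb F^\Omega$ define $Q(e_j\otimes v)=e_{j+1}\otimes W_{j+1}v$. By Definition 4.3, $A=\delta(I-Q)$ is a balanced lift. Its kernel is isomorphic to $\ker(W-I)$. Theorem 4.2 gives $\beta_r/f_r=c\,\theta$ with
$$c=\frac sw\Bigl(1-\frac1D\Bigr)^r\ge\frac1{4w}.$$
Under the extra hypotheses, $Q$ is orthogonal and $Q^{2\ell}=I$. Hence $\sigma(A)\ge2\sin(\pi/2\ell)\ge2/\ell$, and the gap promise holds with $\hat\lambda=rD$. ∎

## B Hardness of Estimation

### B.1 Two known results

**Theorem B.1 (Mahajan & Vinay, 1997).** In time $\mathrm{poly}(d)$ one can construct a directed acyclic graph with a source $v_0$ and a sink $v_1$, whose edges are labeled by $\pm1$ or by entries of a $d\times d$ matrix $\kappa$, with the following property. Over every commutative ring, $\det\kappa$ is the sum over all paths from $v_0$ to $v_1$ of the product of their labels.

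**Theorem B.2 (Kleinjung & Wesolowski, 2022).** Discrete logarithms to a given generator of $\mathbb F_{p^t}^*$ can be computed in expected time $(pt)^{2\log_2t+O(1)}$.

**Lemma B.3.** Fix $p$, let $q=p^t$, and let $m\mid q-1$ be prime. In randomized time $t^{O(\log t)}$ one can build a circuit $\lambda:\mathbb F_q\to\mathbb Z_m$ such that the following holds with probability at least $0.99$. For some $\zeta\in\mathbb F_q^*$ of order $m$,
$$\lambda(\zeta\alpha)=\lambda(\alpha)+1\quad\text{for all }\alpha\neq0.$$

*Proof.* Write $q-1=m^vu$ with $m\nmid u$. The $u$-th power of a random nonzero element has order $m^v$ with probability at least $1/2$, and this can be checked. Let $\eta$ be such an element. Put $\lambda(0)=0$ and
$$\lambda(\alpha)=\bigl\lfloor\log_\eta(\alpha^u)/m^{v-1}\bigr\rfloor,$$
with the logarithm taken in $[0,m^v)$. The element $\zeta$ of order $m$ with $\zeta^u=\eta^{m^{v-1}}$ has the stated property.

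To compute the logarithm, pick a random base. It generates $\mathbb F_q^*$ with probability $\Omega(1/t)$. Apply Theorem B.2 to $\eta$ and $\alpha^u$ with a time cutoff, solve the resulting linear congruence, and verify the answer. After $O(t^2)$ repetitions the failure probability is below $1/(200q)$. Fixing the random bits and taking a union bound over $\alpha$ gives the circuit. ∎

### B.2 Eigenspaces

In case (a) of Proposition 5.1, let $K=\mathbb F_q$ and take $\zeta$ from Lemma B.3. In case (b), let $K=\mathbb R$ and $\zeta=-1$.

Let $U_{ij}$ be the permutation of $X^d$ that applies the $i$-th generator of $\mathbb Z_m^d$ to the $j$-th coordinate. All its powers are circuit permutations. The $U_{ij}$ commute and satisfy $U_{ij}^m=I$, and $K$ contains $m$ distinct $m$-th roots of unity. Hence
$$K^{X^d}=\bigoplus_{\kappa\in\mathbb Z_m^{d\times d}}V_\kappa,\qquad U_{ij}|_{V_\kappa}=\zeta^{\kappa_{ij}}.$$

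**Lemma B.4.** The sum $\sum_{\det\kappa\ne0}\dim V_\kappa$ is zero in the dependent case and at least $|X|^d/8$ in the independent case.

*Proof.* If $a\ne0$ acts trivially, then $\prod_iU_{ij}^{a_i}=I$ for all $j$. So $V_\kappa\ne0$ implies $a^\top\kappa=0$.

In the independent case, a union bound shows that at least half of $X^d$ lies in free orbits of $\mathbb Z_m^{d\times d}$. Each free orbit contributes one dimension to every $V_\kappa$. The fraction of invertible $\kappa$ is $\prod_{i=1}^d(1-m^{-i})>1/4$. ∎

### B.3 Controlled permutations

We use auxiliary registers with values in $\mathbb Z_m$: one register $z_v$ for each vertex of the graph in Theorem B.1, and two more, $z_{\rm in}$ and $z_{\rm out}$. In case (a) we add registers $\alpha,\alpha'\in\mathbb F_q$. No register is initialized.

Enumerate the set $Y_0$ of joint register values in mixed radix, inside a Boolean cube $Y$ with $|Y|\le2|Y_0|$. All permutations of $Y$ below fix $Y\setminus Y_0$. Put $\Omega=X^d\times Y$.

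An operator *implements* a family $(\omega_\kappa)$ of permutations of $Y$ if it acts on each $V_\kappa\otimes K^Y$ as $I\otimes\omega_\kappa$. Products of operators implement compositions. A circuit permutation $\pi$ that does not depend on $\kappa$ is implemented by the single step $I+(\pi-I)$.

In case (a) we temporarily allow steps $I+\sum_jc_j(\pi_j-\pi_j')$ with $c_j\in\mathbb F_q$. Replacing each $c_j$ by its $t\times t$ multiplication matrix gives a step over $\mathbb F_p$ with $s=t$. This multiplies all dimensions by $t$ and so preserves the fixed fraction.

**Lemma B.5.** For distinct $\mathbb Z_m$-registers $z,z'$, either sign, and any $i,j$, there is a program implementing
$$z'\leftarrow z'\pm\kappa_{ij}z.$$
In case (a) it acts as the identity instead when $\alpha=0$. In case (b) it is a single orthogonal step. Its size is polynomial in $L$, and in case (a) also in $t$ and the size of $\lambda$.

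*Proof.* Write $U=U_{ij}$. In case (b), let $\pi$ be $z'\leftarrow z'+z$ and take
$$I+\tfrac12(I-U)\otimes(\pi-I).$$
This acts as $I$ and as $\pi$ on the two orthogonal eigenspaces of $U$.

In case (a), fix dual bases $(b_l)$ and $(b_l^*)$ of $\mathbb F_q$ over $\mathbb F_p$ for the trace form, and put
$$H_l=\sum_{h=0}^{t-1}(b_l^*)^{p^h}U^{p^h}.$$
Write the eigenvalue $\mu=\zeta^{\kappa_{ij}}$ as $\sum_l\mu_lb_l$ with $\mu_l\in\mathbb F_p$. On $V_\kappa$, the operator $H_l$ is the scalar $\mathrm{Tr}(b_l^*\mu)=\mu_l$. So for any circuit permutation $\pi$ of $Y$ with $\pi^p=I$, the operator
$$I+\sum_{a=1}^{p-1}\bigl(I-(H_l-aI)^{p-1}\bigr)\otimes(\pi^a-I)$$
implements $\pi^{\mu_l}$. When expanded, it is a step with $O(t^{p-1})$ terms.

Take $\pi$ to be $\alpha'\leftarrow\alpha'+b_l\alpha$ and compose over $l$. This implements $\alpha'\leftarrow\alpha'+\mu\alpha$. The same construction with $U^{-1}$ implements $\alpha\leftarrow\alpha-\mu^{-1}\alpha'$. Applying the first, the second, and the first again gives
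$$(\alpha,\alpha')\mapsto(-\mu^{-1}\alpha',\ \mu\alpha).$$
Following this by the fixed map $(a,b)\mapsto(b,-a)$, we implement
$$M:(\alpha,\alpha')\mapsto(\mu\alpha,\ \mu^{-1}\alpha').$$
Exchanging $U$ and $U^{-1}$ implements $M^{-1}$. Finally apply, in this order,
$$z'\leftarrow z'\mp\lambda(\alpha)z,\qquad M,\qquad z'\leftarrow z'\pm\lambda(\alpha)z,\qquad M^{-1}.$$
The only net change is to add $\pm(\lambda(\mu\alpha)-\lambda(\alpha))z$ to $z'$. By Lemma B.3 this is $\pm\kappa_{ij}z$ when $\alpha\ne0$. It is zero when $\alpha=0$. ∎

### B.4 Proofs of the main results

*Proof of Proposition 5.1.* List the edges $(v,v')$ of the graph in Theorem B.1 in topological order of $v$. For each edge, add its label times $z_v$ to $z_{v'}$, using Lemma B.5 for the labels $\kappa_{ij}$. The result is a linear map $\Lambda$ of the registers $(z_v)$, and its $(v_1,v_0)$ entry is $\det\kappa$. Reversing the order and the signs implements $\Lambda^{-1}$.

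Let $Q_\pm$ be the sequence $\Lambda$, then $z_{\rm out}\leftarrow z_{\rm out}\pm z_{v_1}$, then $\Lambda^{-1}$. Its only effect is to add $\pm(\Lambda z)_{v_1}$ to $z_{\rm out}$. Our program is
$$Q_-,\qquad z_{v_0}\leftarrow z_{v_0}+z_{\rm in},\qquad Q_+,\qquad z_{v_0}\leftarrow z_{v_0}-z_{\rm in}.$$
By linearity it implements
$$\omega_\kappa:\quad z_{\rm out}\leftarrow z_{\rm out}+(\det\kappa)\,z_{\rm in}.$$
In case (a), points with $\alpha=0$ behave as if $\kappa=0$ and are fixed.

If $\det\kappa=0$, then $\omega_\kappa$ is the identity. Lemma B.4 therefore gives $\theta=1$ in the dependent case.

If $\det\kappa\ne0$, then $\omega_\kappa$ moves every point of $Y_0$ with $z_{\rm in}\ne0$ and, in case (a), $\alpha\ne0$. There are at least $|Y|/8$ such points. Over any field, the dimension of the fixed space of a permutation is its number of cycles, which here is at most $15|Y|/16$. In the independent case, Lemma B.4 gives
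$$\theta\le1-\tfrac18\cdot\tfrac1{16}=\tfrac{127}{128}.$$

The program uses Lemma B.5 $\mathrm{poly}(d)$ times, so Lemma B.3 gives the running time and success probability. In case (b) every step is orthogonal and every $\omega_\kappa$ is an involution, so $W^2=I$. ∎

*Proof of Theorems 5.2 and 5.4.* Apply Proposition 5.1 and then Corollary 4.4. The normalized Betti number is $c$ in the dependent case and at most $127c/128$ in the independent case. An estimate with $\varepsilon=1/\lceil300/c\rceil\ge1/\mathrm{poly}$ separates the two. In the real case, Corollary 4.4 also supplies the gap. ∎

*Proof of Corollary 5.3.* Let $X=\{0,1\}^{2\lceil\log_2P\rceil+2}$, viewed as an interval of integers. Split it into blocks of size $(P-1)^2$, each identified with $(\mathbb Z_P^*)^2$, and a remainder of at most $|X|/4$ points.

Let the two generators of $\mathbb Z_m^2$ act on each block by multiplication with $(g,g^a)$ and $(g^b,g^c)$, and let them fix the remainder. This action has a circuit of size $\mathrm{poly}(\log P)$.

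If $c\equiv ab$, then $(-b,1)$ acts trivially. Otherwise the action is free on every block. We have thus built an instance of $\mathrm{IND}_m$ with $d=2$, and Theorem 5.2 applies. The claim follows because a composition of quasi-polynomial bounds is quasi-polynomial. ∎
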